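\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wT}{\widetilde{T}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{\textbf{Recovery of signals beyond the square-root bottleneck via random prior support information}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}
For a sensing matrix with unit columns and coherence $\mu$, the coherence guarantees that cover every $k$-sparse signal stop at $k\approx1/\mu$. Weighted $l_1$ minimization does not remove this barrier, even with a $99\%$ accurate support estimate. We show that a support estimate of any fixed positive accuracy removes it, provided that its errors are independent. Up to logarithmic factors, $1+k\theta_{1,k}^2\le1+\mu^2k^2$ randomly revealed indices suffice to locate the support of an arbitrary $k$-sparse signal in polynomial time, down to any inverse polynomial precision. Here $\theta_{1,k}$ is the restricted orthogonality constant of order $(1,k)$, and no restricted isometry property is assumed. Exact and stable recovery follow for $k$ up to nearly $1/\mu^2$, even if the restricted smallest singular value is polynomially small. The number of indices needed to locate the support is proved sharp up to logarithmic factors. Without prior information, we obtain a recovery algorithm with running time $\exp\big((1+\mu^2k^2)\log^{O(1)}N\big)$.

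\medskip
\noindent\textbf{Keywords}
Compressed sensing, Prior support information, Restricted orthogonality constant, Coherence, Weighted $l_1$ minimization

\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}
94A12, 68W20, 41A46

\section{Introduction}

In compressed sensing one observes
\begin{align}\label{model}
y=Ax+z,\qquad\|z\|_2\le\varepsilon,
\end{align}
where $A$ is a known $n\times N$ matrix with $n\le N$. The unknown signal $x$ is $k$-sparse, that is, it vanishes outside a set $T_0$ of $k<N$ indices. The difficulty of the problem lies in finding $T_0$. Conditions under which this can be done efficiently are usually expressed through two constants of Cand\`es and Tao \cite{CT}.

\begin{Definition}
The restricted isometry constant (RIC) $\delta_a$ is the least $\delta\ge0$ such that $\big|\|Au\|_2^2-\|u\|_2^2\big|\le\delta\|u\|_2^2$ for all $a$-sparse $u$. The restricted orthogonality constant (ROC) $\theta_{a,b}$ is the least $\theta\ge0$ such that $|\langle Au,Av\rangle|\le\theta\|u\|_2\|v\|_2$ whenever $u$ is $a$-sparse, $v$ is $b$-sparse and their supports are disjoint.
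\end{Definition}

Suppose that the columns $a_1,\dots,a_N$ of $A$ have unit norm. Their coherence is $\mu=\theta_{1,1}$, and $\theta_{1,k}\le\mu\sqrt k$. Both $\mu$ and $\theta_{1,k}$ can be computed in polynomial time. Donoho and Elad \cite{DE} and Gribonval and Nielsen \cite{GN} proved that $l_1$ minimization recovers every $k$-sparse signal if $k<(1+1/\mu)/2$. Since $\mu$ is at least of order $n^{-1/2}$ when $N\ge2n$, this allows only $k\lesssim\sqrt n$. The limitation is known as the square-root bottleneck. Cai and Zhang \cite{CZ} obtained a family of sharp conditions of the form $\delta_a+C\theta_{a,b}<1$ that contains the coherence condition.

Often an estimate $\wT$ of $T_0$ is available. Write $|\wT|=\rho k$ and $|\wT\cap T_0|=\alpha\rho k$, so that $\alpha$ is its accuracy. Vaswani and Lu \cite{VL} (for $\omega=0$) and Friedlander et al.\ \cite{FMSY} (for $0\le\omega\le1$) analyzed the program
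\begin{align}\label{wl1}
\underset{v\in\R^N}{\rm minimize}\quad\omega\|v_{\wT}\|_1+\|v_{\wT^c}\|_1\qquad\text{subject to}\quad\|y-Av\|_2\le\varepsilon .
\end{align}
The guarantee in \cite{FMSY} improves on that for $l_1$ minimization when $\alpha>1/2$. Chen and Li \cite{CL} extended the conditions of Cai and Zhang to \eqref{wl1} and found the same $50\%$ threshold. In terms of coherence, their conditions still require $k\lesssim1/\mu$.

Known results beyond the bottleneck restrict either the matrix or the signal. The matrix may be random, as in the work of Mansour and Saab \cite{MS} on \eqref{wl1} and of Khajehnejad et al.\ \cite{KXAH} on reweighting. It may also be specially constructed \cite{BDFKK,KM}. For incoherent matrices with a bound on $\|A\|$, Tropp \cite{T1} and Cand\`es and Plan \cite{CP} treated random supports. Kuppinger, Durisi and B\"olcskei \cite{KDB} asked where the randomness is needed, and showed that a small part of the support may be arbitrary. Pope, Bracher and Studer \cite{PBS} combined random supports with partial support knowledge. Chandrasekaran, Meka and Stavropoulos \cite{CMS} studied prediction with ill-conditioned matrices, again on random supports. For arbitrary supports and without a restricted eigenvalue condition, there is evidence that efficient algorithms need about $k^2$ measurements \cite{BDT}.

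In this paper we ask how much prior support information is really needed, and what it can achieve. The matrix, the support, the coefficients and the noise are all deterministic. Only the estimate $\wT$ is random. We prove that the support can be located in polynomial time when, up to logarithmic factors,
\begin{align}\label{informal}
\alpha\rho k\ \gtrsim\ 1+k\theta_{1,k}^2 .
\end{align}
Thus an estimate of size $k$ that is $1\%$ accurate raises the admissible sparsity from $1/\mu$ to nearly $1/\mu^2$. For $\mu\approx n^{-1/2}$ this is nearly $n$. We also show that \eqref{informal} is necessary for locating the support, and that \eqref{wl1} applied directly to $\wT$ does not give this improvement. Our logarithmic factors are large and have not been optimized, so the results are asymptotic in nature.

Some ingredients are familiar from other problems. Extending a small sample of a solution to all of it is the exhaustive sampling method of Arora, Karger and Karpinski \cite{AKK}. Seeds are used in this way for sparse principal component analysis with Gaussian data \cite{HSV,DKWB}. The running time $\exp(\widetilde O(k^2/n))$ occurs there and in certifying the RIC of random matrices \cite{DKWB2}. Kelner et al.\ \cite{KKMR} isolate the coordinates involved in sparse near-dependencies when the Gram matrix has few outlying eigenvalues. Counting rows of large leverage by a determinant is standard; see \cite{CMP}.

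Section \ref{s2} fixes the notation and collects the known results that we use. Section \ref{s3} states the main results, and Section \ref{s4} contains the algorithm and the proofs.

\section{Preliminaries}\label{s2}

From now on $A$ has unit columns and $G=A^TA-I$. We write $v_S$ for the restriction of a vector to $S$, extended by zero when convenient. The submatrices $A_S$ and $G_{B,S}$ have the usual meaning, and $\|\cdot\|_F$ is the Frobenius norm. Since $G$ has zero diagonal,
\begin{align}\label{roc}
\theta_{1,b}=\max_j\max_{|B|\le b}\|G_{B,j}\|_2,\qquad\text{so}\qquad\|G_{B,S}\|_F^2\le|S|\,\theta_{1,b}^2\quad\text{if }|B|\le b .
\end{align}
Splitting $B$ into $m$ parts gives $\theta_{1,mk}\le\sqrt m\,\theta_{1,k}$ for every positive integer $m$. The letter $C$ denotes absolute constants.

Inequalities between quadratic forms are meant pointwise. A positive definite form $Q$ defines an inner product. Orthogonality, eigenvalues and traces \emph{relative to $Q$} refer to this inner product.

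\begin{Definition}
Let $0<\alpha,\rho\le1$. A random set $\wT$ is an \emph{$(\alpha,\rho)$-estimate} of $T_0$ if the events $\{j\in\wT\}$ are independent and their probabilities $\pi_j$ satisfy
\[
\pi_j\ge\alpha\rho\quad(j\in T_0),\qquad\sum_{j=1}^N\pi_j\le\rho k .
\]
It is \emph{uniform} if $\pi_j=\alpha\rho$ on $T_0$ and $\pi_j=(1-\alpha)\rho k/(N-k)\le\alpha\rho/2$ outside $T_0$.
\end{Definition}

In the general case the $\pi_j$ are unknown. They may equal $1$ on a fixed set of wrong indices. An estimate with $\rho>1$ can be thinned at random, so we consider only $\rho\le1$.

We need two tools. The first is the matrix Bernstein inequality. The second is a form of Maurey's sampling argument, close to the transfer principle in \cite{O}.

\begin{Lemma}[\cite{T2}, Theorem 1.4]\label{bern}
Let $X_j$ be independent centered symmetric $d\times d$ random matrices with $\|X_j\|\le L$ and $\|\sum_j\E X_j^2\|\le v$. Then for $t>0$,
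\[
\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).
\]
\end{Lemma}

\begin{Lemma}\label{maurey}
Let $\nu\ge1$ be an integer. Suppose that $\|Ah\|_2\ge\sigma\|h\|_2$ for all $h$ with at most $\nu$ nonzero entries outside a set $W$. Then for every $h\in\R^N$,
\[
\sigma^2\|h\|_2^2\le\|Ah\|_2^2+\|h_{W^c}\|_1^2/\nu .
\]
\end{Lemma}

\begin{proof}
We may assume $h_{W^c}\ne0$. Choose $j\notin W$ with probability $|h_j|/\|h_{W^c}\|_1$, and let $X$ have the single nonzero entry ${\rm sign}(h_j)\|h_{W^c}\|_1$ at $j$. Let $h'$ be $h_W$ plus the average of $\nu$ independent copies of $X$. Then $\E h'=h$, and so $\sigma^2\|h\|_2^2\le\sigma^2\E\|h'\|_2^2\le\E\|Ah'\|_2^2\le\|Ah\|_2^2+\|h_{W^c}\|_1^2/\nu$.
\end{proof}

For comparison we recall the result of Chen and Li for sparse signals. It is not used in the proofs.

\begin{Theorem}[\cite{CL}, Theorem 3.1]\label{chenli}
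Let $|\wT|=\rho k$, $|\wT\cap T_0|=\alpha\rho k$, $1\le a\le k$ and $b\ge1$. Put $\zeta=(1+\rho-2\alpha\rho)k$ and $s_0=\lceil k-a+\omega k+(1-\omega)\max\{\zeta,\sqrt{a\zeta}\}\rceil$. If
\begin{align}\label{clcond}
\delta_a+\max\Big\{\frac{s_0}{\sqrt{ab}},\sqrt{\frac{s_0}{a}}\Big\}\theta_{a,b}<1,
\end{align}
then a minimizer $\widehat x$ of \eqref{wl1} satisfies $\|\widehat x-x\|_2\le C'\varepsilon$, with $C'$ depending only on these parameters.
\end{Theorem}

\section{Main results}\label{s3}

Throughout this section $A$, $T_0$, $x$ and $z$ in \eqref{model} are arbitrary and are fixed before $\wT$ is drawn. Let $C_0$ be a sufficiently large absolute constant, and let $\Lambda$ be any integer with
\[
\Lambda\ge\max\{C_0\log N,\ 1/\alpha\}.
\]
Put $\nu=\lceil k/\Lambda\rceil$ if $\wT$ is uniform, and $\nu=\Lambda^5k$ otherwise. The algorithms receive $A,y,\wT,k,\alpha,\rho,\Lambda$ and are told which of the two cases applies. Running times count exact arithmetic operations, symmetric eigendecompositions and solutions of \eqref{wl1}.

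\begin{Theorem}\label{t1}
Let $\wT$ be an $(\alpha,\rho)$-estimate of $T_0$, and suppose that
\begin{align}\label{cond}
\alpha\rho k\ \ge\ \Lambda^{34}\big(1+k\theta_{1,k}^2\big).
\end{align}
There is a randomized polynomial-time algorithm which, with probability at least $1-e^{-\Lambda/6}$, returns a set $S$ such that
\begin{align}\label{concl}
|S\setminus T_0|\le\nu,\qquad\|x_{S^c}\|_2\le\max\big\{2^{-\Lambda}\|x\|_2,\ D\varepsilon\big\},\qquad\text{where }D=\frac{10\Lambda^{10}}{\sqrt{\alpha\rho}} .
\end{align}
If the algorithm is also given a fixed set $S_0\subseteq T_0$, then $\|x\|_2$ can be replaced by $\|x_{S_0^c}\|_2$.
\end{Theorem}

\begin{Remark}\rm
In the uniform case, an estimate of low accuracy is turned into a set that contains every significant entry of $x$ and has only $o(k)$ wrong indices. The columns of $A_{T_0}$ need not be linearly independent. For example, let $A$ be the union of the standard and Walsh bases of $\R^n$, and fix $\alpha$ and $\rho$. The theorem then applies to every signal with $k\le n/\log^{35}n$ for large $n$, including Dirac combs.
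\end{Remark}

To determine the values of $x$, some injectivity is necessary even if $T_0$ is known. Let $\sigma$ be the largest number such that
\[
\|Ah\|_2\ge\sigma\|h\|_2\quad\text{for all $h$ with at most $2\nu$ nonzero entries outside $T_0$.}
\]
For a uniform estimate this involves only sets of $(1+o(1))k$ columns that contain $T_0$.

\begin{Theorem}\label{t2}
Under the hypotheses of Theorem \ref{t1}, suppose that $\sigma\ge2^{-\Lambda/2}$ and that $\varepsilon$ is known. There is a randomized polynomial-time algorithm which, with probability at least $1-e^{-\Lambda/7}$, returns $\widehat x$ such that
\begin{align}\label{err}
\|\widehat x-x\|_2\le\frac{\Lambda^{11}}{\sqrt{\alpha\rho}}\cdot\frac{\varepsilon}{\sigma}.
\end{align}
In particular, $\widehat x=x$ in the noiseless case.
\end{Theorem}

\begin{Remark}\rm
For fixed $\alpha$, any bound $\sigma\ge N^{-O(1)}$ is covered by $\Lambda=O(\log N)$. If $\alpha\rho k\ge2\Lambda^{34}$, then \eqref{cond} follows from
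\[
\Lambda^{17}\sqrt{2/(\alpha\rho)}\;\theta_{1,k}\le1 .
\]
In \eqref{clcond} with $(a,b)=(1,k)$, the coefficient of $\theta_{1,k}$ is at least $(k-1)/\sqrt k$ for all $\alpha,\rho,\omega$. So for fixed $\alpha$ and $\rho$, a factor $\sqrt k$ is replaced by a power of $\log N$.
\end{Remark}

\begin{Remark}\rm
For a signal that is not sparse, the theorems apply to $x_{T_0}$ with noise $z+Ax_{T_0^c}$. They also apply to a uniform estimate conditioned to have exactly $\alpha\rho k$ correct and $(1-\alpha)\rho k$ wrong indices, when these numbers are integers. The conditioning event has probability at least $(N+1)^{-2}$, so the failure probabilities grow by at most the factor $(N+1)^2$.
\end{Remark}

Condition \eqref{cond} asks for so few indices that they can be guessed. This gives a result with no prior information and no randomness.

\begin{Corollary}\label{c1}
Let $\Lambda\ge C_0\log N$ be an integer, and suppose that $\|Ah\|_2\ge2^{-\Lambda/2}\|h\|_2$ for all $2k$-sparse $h$. Then a deterministic algorithm recovers every $k$-sparse $x$ from $Ax$ in time
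\[
N^{O(\Lambda^{34}(1+k\theta_{1,k}^2))}\le N^{O(\Lambda^{34}(1+\mu^2k^2))}.
\]
\end{Corollary}

For $\mu=O(n^{-1/2})$ and $\Lambda=O(\log N)$, the exponent is $1+k^2/n$ up to logarithmic factors. Exhaustive search has exponent $k$. The next theorem shows that \eqref{cond} is sharp for Theorem \ref{t1} up to logarithmic factors.

\begin{Theorem}\label{t3}
Let $g,m\ge1$ and $J\ge64$ be integers, and put $k=2gm$ and $N=Jk$. There is a matrix $A$ with $N$ unit columns and
\[
\theta_{1,k}^2\le k\mu^2\le12\log N/m
\]
that has the following property. Let $\alpha=1$ and $\rho\le1/(32m)$. For every method that maps $y$ and a uniform estimate $\wT$ to a set $S$ with $|S|\le N/32$, there are $T_0$ and a nonzero $x$ supported in $T_0$ such that, in the noiseless case,
\[
\mathbb P\big(\|x_{S^c}\|_2\ge\|x\|_2/2\big)\ge3/4 .
\]
\end{Theorem}

\begin{Remark}\rm
With $\rho=1/(32m)$, the expected number of revealed indices is at least $\mu^2k^2/(384\log N)$, and no method can locate the support. The randomness of $\wT$ is also essential. Append $99k$ orthonormal columns in new dimensions, add them to $T_0$, and let $\wT$ consist of these columns. This estimate has no wrong index and covers $99\%$ of $T_0$, but it says nothing about the rest. Theorem \ref{t3} concerns locating the support. We do not prove computational lower bounds for Theorem \ref{t2} or Corollary \ref{c1}.
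\end{Remark}

Finally, the usual way of using $\wT$ does not give Theorem \ref{t2}.

\begin{Proposition}\label{p1}
Fix $0<\alpha,\rho\le1$. For all large $k$ there are $A$ and $x$ satisfying the hypotheses of Theorem \ref{t2}, with $\varepsilon=0$ and $\Lambda=O(\log k)$, such that the following holds. If $\wT$ misses even one index of $T_0$, then $x$ is not a minimizer of \eqref{wl1} for any $\omega\in[0,1]$.
\end{Proposition}

\section{Proofs}\label{s4}

The algorithm of Theorem \ref{t1} enlarges a set $S$ in rounds. The missing part $u=x_{S^c}$ satisfies $u=A^T(Au)-Gu$. The vector $Au$ is close to the span of $y$ and the columns of $A_S$. The vector $Gu$ is approximated by a combination of the columns of $G$ indexed by a small part of $\wT$. So $u$ is approximated by a member of a known linear family. We use other parts of $\wT$ to find the coordinates of $T_0$ on which members of this family can be large.

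Put
\[
s=\Lambda^5k,\quad\theta=\theta_{1,s},\quad p=\alpha\rho\Lambda^{-4},\quad\gamma=\Lambda^{-7},\quad\tau=p\Lambda^{-16},\quad H=\lceil\log_2(2N)\rceil+1 .
\]
Then $D=10/\sqrt\tau$. Since $\theta^2\le\Lambda^5\theta_{1,k}^2$, condition \eqref{cond} gives $\Lambda\le k$ and
\begin{align}\label{par}
\theta^2\le p\Lambda^{-25},\qquad1+\theta^2s\le\tau k\Lambda^{-4}.
\end{align}
We use freely that $H/\Lambda$ and $1/\Lambda$ are as small as we wish when $C_0$ is large.

Give each element of $\wT$ an independent uniform label in $\{1,\dots,\Lambda^4\}$. The \emph{batch} $R_t$ is the set of elements with label $t$. The algorithm opens the batches in order and opens at most $\Lambda^2$ of them. Ties are broken by fixed rules, so everything it computes is determined by $A,y,S_0$ and the batches already opened.

Call an index \emph{fresh} if it lies in no opened batch. Given $R_1,\dots,R_{t-1}$, the fresh indices belong to $R_t$ independently, with probabilities
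\begin{align}\label{rates}
\pi_{j,t}=\frac{\pi_j}{\Lambda^4-(t-1)\pi_j},\qquad\text{so that}\qquad\frac{\pi_j}{\alpha\rho}\le\frac{\pi_{j,t}}p\le(1+2\Lambda^{-2})\frac{\pi_j}{\alpha\rho}.
\end{align}
Since $\rho k\Lambda^{-4}\ge\Lambda^{30}$, Chernoff's bound shows that with conditional probability at least $1-e^{-2\Lambda}$,
\begin{align}\label{size}
|R_t|\le2\rho k\Lambda^{-4}\le\min\{2k\Lambda^{-4},\ ps\}.
\end{align}

In the next two lemmas, $\cH$ is a real vector space of dimension at most $2N$, and $Q$ is a positive definite form on $\cH$. Further, $I$ is a set of fresh indices and $f_j$, $j\in I$, are linear functionals on $\cH$ with
\begin{align}\label{lev}
f_j^2\le\tau Q\qquad(j\in I).
\end{align}
All these objects are determined by the opened batches, and probabilities are conditional on those batches.

\begin{Lemma}\label{samp}
Let $R_t$ be the next batch. Put $\widehat M=p^{-1}\sum_{j\in I\cap R_t}f_j^2$ and $\overline M=p^{-1}\sum_{j\in I}\pi_{j,t}f_j^2$. Then $|\widehat M-\overline M|\le\gamma(\overline M+Q)$ with probability at least $1-e^{-2\Lambda}$.
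\end{Lemma}

\begin{proof}
In coordinates that are orthonormal relative to $\overline M+Q$, write $f_j=\langle m_j,\cdot\rangle$. Then $\|m_j\|_2^2\le\tau$ and $\|p^{-1}\sum_j\pi_{j,t}m_jm_j^T\|\le1$. Lemma \ref{bern} applies to $X_j=p^{-1}(1_{j\in R_t}-\pi_{j,t})m_jm_j^T$ with $L=v=\tau/p=\Lambda^{-16}$. It bounds the failure probability by $4N\exp(-3\Lambda^2/8)$.
\end{proof}

For a subspace $Y\subseteq\cH$, define the \emph{score} of $j$ by
\[
{\rm sc}_j=\max\{f_j(\phi)^2:\ Q(\phi)\le1,\ \phi\in Y^\perp\},
\]
where $Y^\perp$ is taken relative to the current form $Q$. The following procedure has a \emph{growing} mode and a \emph{fixed} mode.

\medskip
\noindent\textbf{Halving procedure.} For $r=2^{H-1},2^{H-2},\dots,1$, do the following.
\begin{enumerate}
\item Open the next batch and form $\widehat M$ as in Lemma \ref{samp}. Let $Y$ be spanned by the eigenvectors of $\widehat M$ relative to $Q$, omitting those of the $r$ largest eigenvalues. If $\dim\cH\le r$, let $Y=\{0\}$. Delete the batch from $I$.
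\item While some $j\in I$ has ${\rm sc}_j>r/(\Lambda^2k)$, \emph{select} it and delete it from $I$. In growing mode, also replace $Q$ by $Q+f_j^2$. The space $Y$ stays fixed during this loop.
\end{enumerate}

\begin{Lemma}\label{halv}
The halving procedure has the following properties.
\begin{description}
\item[\rm(1)] In either mode, with probability at least $1-He^{-2\Lambda}$, the final $I$ and $Q$ satisfy
\[
\sum_{j\in I\cap T_0}f_j^2\le10^{-4}Q .
\]
\item[\rm(2)] In growing mode, at most $\Lambda^4k/10$ indices are selected.
\item[\rm(3)] In fixed mode, if $W\subseteq I$ and $\sum_{j\in W}f_j^2\le\kappa Q$, then at most $H\kappa\Lambda^2k$ indices of $W$ are selected.
\end{description}
\end{Lemma}

\begin{proof}
The set $I$ shrinks and the form $Q$ never decreases, so \eqref{lev} holds throughout.

(1) For the current set $I$, let $M=(\alpha\rho)^{-1}\sum_{j\in I}\pi_jf_j^2$. Its coefficients are at least $1$ on $T_0$, and their sum is at most $k/\alpha\le\Lambda k$. By Lemma \ref{samp} and \eqref{rates}, with the stated probability every opened batch gives
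\begin{align}\label{sand}
(1-\Lambda^{-1})(M+Q)\le\widehat M+Q\le(1+\Lambda^{-1})(M+Q).
\end{align}

Suppose that at the start of step $r$ we have $M\le\lambda Q$ on some subspace of codimension at most $r$. Initially this holds with $\lambda=0$, because $2^{H-1}\ge\dim\cH$. By \eqref{sand} and the min-max principle,
\[
M\le\lambda'Q\quad\text{on }Y,\qquad\text{where }1+\lambda'=\frac{\Lambda+1}{\Lambda-1}(1+\lambda).
\]
This remains true as $M$ decreases and $Q$ increases.

At the end of the step all scores are at most $r/(\Lambda^2k)$. Hence the trace of $M$ on $Y^\perp$, relative to $Q$, is at most $r/\Lambda$. So $M\le(2/\Lambda)Q$ on a subspace $Y'\subseteq Y^\perp$ of codimension at most $\lfloor r/2\rfloor$ in $Y^\perp$. For $\phi\in Y$ and $\phi'\in Y'$, the Cauchy--Schwarz inequality gives
\[
M(\phi+\phi')\le\Big(\sqrt{\lambda'Q(\phi)}+\sqrt{2Q(\phi')/\Lambda}\Big)^2\le(\lambda'+2/\Lambda)\,Q(\phi+\phi').
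\]
Thus the codimension drops to at most $\lfloor r/2\rfloor$, while $1+\lambda$ is multiplied by at most $1+5/\Lambda$. After the last step, $M\le(e^{5H/\Lambda}-1)Q\le10^{-4}Q$ on all of $\cH$.

(2) During step $r$, consider $\Psi=\log\det Q-\log\det(Q|_Y)$ in fixed bases. Let $\ell_j\le\tau$ be the squared norm of $f_j$ relative to $Q$. The restriction of $f_j$ to $Y$ has squared norm $\ell_j-{\rm sc}_j$. Selecting $j$ therefore increases $\Psi$ by
\[
\log\frac{1+\ell_j}{1+\ell_j-{\rm sc}_j}\ge\frac{{\rm sc}_j}{2}>\frac r{2\Lambda^2k}.
\]
Up to an additive constant, $\Psi$ is the logarithm of the determinant of the Schur complement $\phi\mapsto\min_{\psi\in Y}Q(\phi+\psi)$. This is a form on $\cH/Y$, which has dimension at most $r$. By \eqref{lev}, $Q$ grows by at most the factor $1+N$ during the step, and so does its Schur complement. Hence $\Psi$ increases by at most $r\log(1+N)$. In total, at most $2H\Lambda^2k\log(1+N)\le\Lambda^4k/10$ indices are selected.

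(3) In step $r$ the scores do not change. Their sum over $W$ is the trace of $\sum_{j\in W}f_j^2$ on $Y^\perp$, which is at most $\kappa r$. So at most $\kappa\Lambda^2k$ indices of $W$ are selected in each step.
\end{proof}

We now describe one round of the algorithm. It starts from a set $S$ that contains all opened batches, and it returns a larger set $S'$ with the same property.

\medskip
\noindent\textbf{Step 1.} Open the next batch $R=R_t$. Let $E$ be the span of $y$ and the columns of $A_S$, and let $P$ be the orthogonal projection onto $E^\perp$. On $\cH=\R^n\times\R^R$ define the map $f=(f_1,\dots,f_N)$ and the form $Q_0$ by
\[
f(w,c)=A^Tw-Gc,\qquad Q_0(w,c)=\|f(w,c)_S\|_2^2+p\|c\|_2^2+D^2\|Pw\|_2^2+\|w\|_2^2/k .
\]
Set $Q=Q_0$ and $I=(S\cup R)^c$.

\smallskip
\noindent\textbf{Step 2.} While some $j\in I$ violates $f_j^2\le\tau Q$, delete it from $I$ and replace $Q$ by $Q+f_j^2$. Let $B_0$ be the set of deleted indices.

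\smallskip
\noindent\textbf{Step 3.} Run the halving procedure in growing mode, and let $B$ be the set of selected indices. From now on $Q=Q_0+\sum_{j\in B_0\cup B}f_j^2$. In the general case, let $S'$ be the union of $S$, $B_0$, $B$ and the opened batches, and end the round.

\smallskip
\noindent\textbf{Step 4} (uniform case only). Let $B'$ be the set of fresh indices of $B$, and open the next batch $R'$. Let $p'$ and $q'$ be its probabilities \eqref{rates} on and outside $T_0$. These two numbers are known. Form
\[
\widehat F=\sum_{j\in B'}\frac{p'-1_{j\in R'}}{p'-q'}\,f_j^2 .
\]
Let $V$ be spanned by the eigenvectors of $\widehat F$ relative to $Q$ whose eigenvalues are at most $\Lambda\gamma$. Run the halving procedure in fixed mode on the space $V$, with index set $B'\setminus R'$. Let $B''$ be the set of selected indices. Let $S'$ be the union of $S$, $B_0$, $B''$ and the opened batches.

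\medskip
The next lemma is the reason why the conditioning of $A_S$ plays no role.

\begin{Lemma}\label{few}
If $|S|\le s$ and $|R|\le ps$, then $|B_0|\le k\Lambda^{-3}$.
\end{Lemma}

\begin{proof}
Let $U\subseteq\R^S$ be spanned by the eigenvectors of $A_S^TA_S=I+G_{S,S}$ with eigenvalue at least $1/2$. Its codimension is at most $4\|G_{S,S}\|_F^2\le4\theta^2s$. Let $U'\subseteq\R^R$ be spanned by the eigenvectors of $G_{S,R}^TG_{S,R}$ with eigenvalue at most $p$. Its codimension is at most $\|G_{S,R}\|_F^2/p\le\theta^2s$. Hence
\[
Z=\{(A_Sv+w',c):\ v\in U,\ w'\in E^\perp,\ c\in U'\}
\]
has codimension at most $d=1+5\theta^2s$ in $\cH$.

On $Z$, the vectors $v,w',c$ are linear functions of the point, and $f_S=A_S^TA_Sv-G_{S,R}c$. Therefore
\[
\|v\|_2\le2\big(\|f_S\|_2+\sqrt p\,\|c\|_2\big)\le3\sqrt{Q_0},\qquad\|c\|_2\le\sqrt{Q_0/p},\qquad\|w'\|_2\le\sqrt{Q_0}/D .
\]
Let $W$ consist of the first $b$ indices deleted in Step 2, where $b\le s$. Since $W\cap S=\emptyset$, on $Z$ we have
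\[
f_W=G_{W,S}v-G_{W,R}c+A_W^Tw'.
\]
By \eqref{roc}, the trace of $\|f_W\|_2^2$ on $Z$, relative to $Q_0$, is at most
\[
\Big(3\|G_{W,S}\|_F+\frac{\|G_{W,R}\|_F}{\sqrt p}+\frac{\sqrt b}D\Big)^2\le\Big(4\theta\sqrt s+\frac{\sqrt{\tau b}}{10}\Big)^2\le7d+\frac{\tau b}{50}.
\]

On all of $\cH$ we have $|f_j|\le\|w\|_2+\theta\|c\|_2\le2\sqrt{kQ_0}$. So every eigenvalue of $\|f_W\|_2^2$ relative to $Q_0$ is at most $4N^2$. By interlacing, the eigenvalues after the first $\lfloor d\rfloor$ sum to at most the trace on $Z$. On the other hand, each deletion multiplies $\det Q$ by more than $1+\tau$. Thus
\[
\frac{\tau b}2\le\log\frac{\det(Q_0+\|f_W\|_2^2)}{\det Q_0}\le d\log(1+4N^2)+7d+\frac{\tau b}{50}.
\]
With \eqref{par} this gives $b\le Cd\tau^{-1}\log N\le k\Lambda^{-3}$. Take $b=\min\{|B_0|,s\}$ to finish the proof.
\end{proof}

\begin{Lemma}\label{round}
Condition on the history before a round, and suppose that $|S|\le s/2$.
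\begin{description}
\item[\rm(1)] With probability at least $1-e^{-\Lambda}$ we have $|S'\setminus S|\le\Lambda^4k/5$ and, in the uniform case, $|S'\setminus(S\cup T_0)|\le3k\Lambda^{-3}$.
\item[\rm(2)] If $\|x_{S^c}\|_2>D\varepsilon$, then $\|x_{(S')^c}\|_2\le\|x_{S^c}\|_2/4$ with probability at least $0.8$.
\end{description}
\end{Lemma}

\begin{proof}
A round opens at most $2H+2\le\Lambda/2$ batches. Let $\mathcal E$ be the event that \eqref{size} holds for each of them, and that the conclusion of Lemma \ref{samp} holds in each halving step and for the pair $(B',R')$ in Step 4. Then $\mathbb P(\mathcal E)\ge1-\Lambda e^{-2\Lambda}\ge1-e^{-\Lambda}$.

(1) On $\mathcal E$, the new batches contain at most $k\Lambda^{-3}$ indices in total. Lemmas \ref{few} and \ref{halv}(2) give $|B_0|\le k\Lambda^{-3}$ and $|B|\le\Lambda^4k/10$. This proves the first bound.

In the uniform case, let $F=\sum_{j\in B'\setminus T_0}f_j^2$. This is the conditional mean of $\widehat F$. We have $p\le p'\le2p$, $q'\le p'/2$ and $\sum_{j\in B}f_j^2\le Q$. Lemma \ref{samp} therefore gives
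\begin{align}\label{F}
|\widehat F-F|\le\frac p{p'-q'}\,\gamma\,(2Q+Q)\le6\gamma Q .
\end{align}
It follows that $F\le2\Lambda\gamma Q$ on $V$. By Lemma \ref{halv}(3), $|B''\setminus T_0|\le2H\Lambda^3\gamma k\le k\Lambda^{-3}$. This proves the second bound.

(2) Let $u=x_{S^c}$. Its support consists of indices of $T_0$ that are fresh at the start of the round. Put $c_j^*=1_{j\in R}\,u_j/\pi_{j,t}$ on this support and $c_j^*=0$ elsewhere. The entries of $c^*$ are independent, and
\[
\E c^*=u,\qquad p\,\E\|c^*\|_2^2\le\|u\|_2^2 .
\]
The point $\phi^*=(Au,c^*)\in\cH$ satisfies
\[
f(\phi^*)=u+\xi,\qquad\text{where }\xi=G(u-c^*).
\]

We first bound $\xi$. Let $\epsilon_i$ be independent random signs, and put $X_j=\sum_i\epsilon_ic_i^*G_{ji}$ and $v_j=\sum_i(c_i^*G_{ji})^2$. Given $c^*$, Hoeffding's inequality yields $\E\max_{v_j>0}X_j^2/v_j\le C\log N$. By \eqref{roc}, $\sum_{j\in W}v_j\le\theta^2\|c^*\|_2^2$ whenever $|W|\le s$. Symmetrization now gives
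\[
\E\max_{|W|\le s}\|\xi_W\|_2^2\le4\,\E\max_{|W|\le s}\|X_W\|_2^2\le\frac{C\theta^2\log N}p\,\|u\|_2^2 .
\]
By \eqref{par} and Markov's inequality, with probability at least $0.9$,
\begin{align}\label{good}
p\|c^*\|_2^2\le20\|u\|_2^2,\qquad\max_{|W|\le s}\|\xi_W\|_2^2\le\gamma\|u\|_2^2 .
\end{align}
Assume from now on that \eqref{good} and $\mathcal E$ hold. This has probability at least $0.8$.

Since $Au=y-Ax_S-z$, we have $\|PAu\|_2=\|Pz\|_2\le\varepsilon$. Also $\|Au\|_2^2\le\|u\|_1^2\le k\|u\|_2^2$. The sets $S$, $B_0$ and $B$ are disjoint, and their union has at most $s$ elements. Hence
\begin{align}\label{Qstar}
Q(\phi^*)\le\big((1+\sqrt\gamma)^2+20+1+1\big)\|u\|_2^2\le25\|u\|_2^2 .
\end{align}
Let $I_1$ be the set $I$ at the end of Step 3. Lemma \ref{halv}(1) and \eqref{Qstar} give
\begin{align}\label{I1}
\|f(\phi^*)_{I_1\cap T_0}\|_2\le0.05\|u\|_2 .
\end{align}

In the uniform case, let $I_2$ be the index set left at the end of Step 4. Write $\phi^*=\phi'+\phi''$ with $\phi'\in V$ and $\phi''\in V^\perp$. This decomposition is orthogonal for both $Q$ and $\widehat F$. By \eqref{F}, the form $\widehat F+6\gamma Q$ is nonnegative. Moreover, $F(\phi^*)=\|\xi_{B'\setminus T_0}\|_2^2\le\gamma\|u\|_2^2$. Consequently
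\[
\Lambda\gamma\,Q(\phi'')\le(\widehat F+6\gamma Q)(\phi^*)\le F(\phi^*)+12\gamma Q(\phi^*)\le301\gamma\|u\|_2^2 .
\]
Apply Lemma \ref{halv}(1) to $\phi'$, and apply $\sum_{j\in B}f_j^2\le Q$ to $\phi''$. We obtain
\begin{align}\label{I2}
\|f(\phi^*)_{I_2\cap T_0}\|_2\le\big(0.05+\sqrt{301/\Lambda}\big)\|u\|_2\le0.1\|u\|_2 .
\end{align}
In the general case put $I_2=\emptyset$.

Every index of $T_0\setminus S'$ lies in $I_1\cup I_2$. Since $u=f(\phi^*)-\xi$, the bounds \eqref{good}, \eqref{I1} and \eqref{I2} give
\[
\|x_{(S')^c}\|_2\le(0.15+\sqrt\gamma)\|u\|_2\le\|u\|_2/4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Start from $S=S_0$, which may be empty, and perform $\Lambda$ rounds. Every while-loop deletes an index at each pass, and all spaces have dimension at most $2N$. So the running time is polynomial.

By induction, with probability at least $1-\Lambda e^{-\Lambda}$ the conclusion of Lemma \ref{round}(1) holds in every round. Indeed, as long as it holds we have $|S|\le k+\Lambda^5k/5\le s/2$. On this event $|S\setminus T_0|\le\Lambda^5k$ at the end, and $|S\setminus T_0|\le3k\Lambda^{-2}\le\nu$ in the uniform case.

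Call a round successful if it starts with $|S|>s/2$, or starts with $\|x_{S^c}\|_2\le D\varepsilon$, or divides $\|x_{S^c}\|_2$ by at least $4$. Given the past, each round is successful with probability at least $0.8$. By comparison with a binomial variable and Hoeffding's inequality, at least $\Lambda/2$ rounds are successful with probability at least $1-e^{-0.18\Lambda}$.

The norm $\|x_{S^c}\|_2$ never increases. So on the intersection of the two events its final value is at most $\max\{4^{-\Lambda/2}\|x_{S_0^c}\|_2,D\varepsilon\}$. Finally, $e^{-0.18\Lambda}+\Lambda e^{-\Lambda}\le e^{-\Lambda/6}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
A \emph{level set} of $x$ is a set $\{j:|x_j|>t\}$ with $t\ge0$. There are at most $k+1$ level sets, and they do not depend on $\wT$. Label $\wT$ once. With probability at least $1-(k+1)e^{-\Lambda/6}\ge1-e^{-\Lambda/7}$, the conclusion of Theorem \ref{t1} holds for all level sets $S_0$ simultaneously. We work on this event.

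Put $\Gamma=2^\Lambda D/(2\sqrt k)$. Start with $S_0=\emptyset$ and repeat the following at most $k+1$ times.
\begin{enumerate}
\item Compute $S$ from $S_0$ by Theorem \ref{t1}, always with the same labels. Let $\widehat x$ solve \eqref{wl1} with $\omega=0$ and with $S$ in place of $\wT$.
\item Let $b_1\ge b_2\ge\cdots$ be the numbers $|\widehat x_j|$, $j\notin S_0$, followed by zeros. If $b_1\le\Gamma\varepsilon$, return $\widehat x$.
\item Otherwise choose $i\le k$ that maximizes $b_i-b_{i+1}$, and add the indices of $b_1,\dots,b_i$ to $S_0$.
\end{enumerate}

Suppose that $S_0$ is a level set. Put $h=\widehat x-x$, $\Delta=\|h\|_2$ and $b^*=\|x_{S_0^c}\|_\infty$, so that $b^*\le b_1+\Delta$. Since $x$ is feasible,
\[
\|Ah\|_2\le2\varepsilon,\qquad\|h_{(S\cup T_0)^c}\|_1\le\|\widehat x_{S^c}\|_1\le\|x_{S^c}\|_1\le\sqrt k\,\|x_{S^c}\|_2 .
\]
Apply Lemma \ref{maurey} with $W=S\cup T_0$, and use $k/\nu\le\Lambda$ and \eqref{concl}. This gives
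\begin{align}\label{Delta}
\Delta\le\frac{2\sqrt\Lambda}\sigma\max\big\{2^{-\Lambda}\sqrt k\,b^*,\ D\varepsilon\big\}\le\frac{\max\{b^*,\Gamma\varepsilon\}}{10k},
\end{align}
where the last inequality uses $\sigma\ge2^{-\Lambda/2}$.

If $b_1\le\Gamma\varepsilon$, then \eqref{Delta} implies $b^*\le2\Gamma\varepsilon$. The first inequality in \eqref{Delta} then gives $\Delta\le2\sqrt\Lambda D\varepsilon/\sigma$, which implies \eqref{err}.

If $b_1>\Gamma\varepsilon$, then \eqref{Delta} implies $\Delta\le b_1/(9k)$. Also $b_{k+1}\le\Delta$, because $x$ is $k$-sparse. Hence
\[
b_i-b_{i+1}\ge(b_1-\Delta)/k>2\Delta .
\]
So the entries of $x$ at the added indices are nonzero, and they are strictly larger in modulus than all remaining entries. The new $S_0$ is therefore a strictly larger level set. This can happen at most $k$ times, so the algorithm returns a vector satisfying \eqref{err}.
\end{proof}

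\begin{proof}[Proof of Corollary \ref{c1}]
The hypothesis implies that $x$ is the only $k$-sparse solution of $Av=y$. Put $\alpha=1$ and $\rho=\Lambda^{34}(1+k\theta_{1,k}^2)/k$. If $\rho>1$, exhaustive search meets the time bound.

If $\rho\le1$, take a uniform $(1,\rho)$-estimate. Since $2\nu\le k$, Theorem \ref{t2} applies. By Markov's inequality, $|\wT|\le2\rho k$ with probability at least $1/2$. So there is a labeled set of at most $2\rho k$ indices on which the algorithm returns $x$. There are at most $(1+N\Lambda^4)^{2\rho k}=N^{O(\rho k)}$ such labeled sets. Try them all, and accept an output that is $k$-sparse and satisfies $A\widehat x=y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
By Hoeffding's inequality and a union bound, there are $2gJ$ vectors $u_b\in\{\pm g^{-1/2}\}^g$ with $|\langle u_b,u_{b'}\rangle|\le\sqrt{6\log N/g}$ for $b\ne b'$. Adjoin to $\R^g$ mutually orthogonal spaces $E_b$ of dimension $m-1$. In $\R u_b\oplus E_b$ choose an orthonormal basis whose sum is $\sqrt m\,u_b$, and call it block $b$. Let these $N$ vectors be the columns of $A$. Columns in different blocks have inner product $\langle u_b,u_{b'}\rangle/m$. Hence $k\mu^2\le12\log N/m$.

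Divide the blocks into $2g$ classes of $J$ blocks each. Choose one block uniformly and independently from each class, and let $T_0$ be the union of the chosen blocks. The linear dependencies among the $2g$ chosen vectors $u_b$ form a space of dimension at least $g$. An extreme point $(t_b)$ of its intersection with $[-1,1]^{2g}$ has at least $g$ coordinates equal to $\pm1$. Let $x$ equal $t_b$ on each chosen block $b$. Then $Ax=0$ and $\|x\|_2^2\le k$, and at least $k/2$ entries of $x$ have modulus $1$.

Thus $y$ carries no information. A given class meets $\wT$ with probability at most $\rho m\le1/32$. Given $\wT$, the chosen block is still uniform in each class that does not meet $\wT$. Therefore
\[
\E|S\cap T_0|\le\frac k{32}+\frac N{32J}=\frac k{16}.
\]
With probability at least $3/4$ we have $|S\cap T_0|\le k/4$, and then $\|x_{S^c}\|_2^2\ge k/4\ge\|x\|_2^2/4$. By averaging, the same probability bound holds for some fixed $T_0$.
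\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Let $v_1,\dots,v_k\in\R^{k-1}$ be the unit vertices of a regular simplex centered at $0$. Let $e_1,\dots,e_{k^2}$ be an orthonormal basis of a space orthogonal to $\R^{k-1}$. Put $\mathbf 1=\sum_je_j$ and $t=1/(2k^2)$. The columns of $A$ are
\[
a_i=\sqrt{1-t^2}\,v_i+(t/k)\mathbf 1\quad(i\in T_0=\{1,\dots,k\})\qquad\text{and}\qquad e_1,\dots,e_{k^2}.
\]
They have unit norm, and $\mu\le1/(k-1)$. So \eqref{cond} holds for large $k$ with $\Lambda=\lceil C_0\log N\rceil$.

We next bound $\sigma$. Write $h=(h',h'')$ with $h'\in\R^{T_0}$, and suppose that $h''$ has at most $k^2/2$ nonzero entries. Let $\beta$ be the mean of the entries of $h'$, and let $h^0$ be $h'$ with this mean subtracted. Then
\[
\|Ah\|_2^2=(1-t^2)\frac k{k-1}\|h^0\|_2^2+\|h''+\beta t\mathbf 1\|_2^2 .
\]
The first term gives $\|h^0\|_2\le\|Ah\|_2$. The zero entries of $h''$ give $|\beta|tk\le\sqrt2\|Ah\|_2$, and then $\|h''\|_2\le(1+\sqrt2)\|Ah\|_2$. Hence $\|h\|_2^2\le(8k^3+7)\|Ah\|_2^2$. For large $k$ we have $2\nu\le k^2/2$, so $\sigma\ge1/(3k^{3/2})\ge2^{-\Lambda/2}$.

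Let $x$ be the indicator vector of $T_0$. Then $Ax=t\mathbf 1$. The vector that equals $t$ outside $T_0$ and $0$ on $T_0$ is therefore feasible for \eqref{wl1}, and its objective value is at most $k^2t=1/2$. If $\wT$ misses an index of $T_0$, the objective value of $x$ is at least $1$.
\end{proof}

\end{document}
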